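# Random Access in DNA Storage with Arbitrary Codes: The Exact Noisy Optimum under Uniform Sampling and New Noiseless Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the singleton coverage depth problem of Bar-Lev, Sabary, Gabrys and Yaakobi, $k$ information strands are encoded into $n$ strands of the same length. The encoded strands are read uniformly at random until the recovered ones form a retrieval set of a requested strand, meaning a set that determines it for every message. We prove lower bounds on the expected number of reads, averaged over the request, for all codes, linear or not, over every alphabet. For the noiseless channel this average is at least $\max\{0.7014k,\ k-(n-k)^2/(2k)\}$, which improves their asymptotic bound at every rate in $(0,1)$. For their noisy channel, where an encoded strand is recovered exactly when it has been read $t\ge2$ times, we show that the optimum is exactly $tk$. Uncoded storage attains it, and every code with $n>k$ is strictly worse. All three bounds rest on one new entropy inequality.

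## I. Introduction

A DNA sequencer returns random strands from a pool, so a user who wants one strand pays for many unwanted reads. Bar-Lev, Sabary, Gabrys and Yaakobi [1] asked how much coding can reduce this cost. Without coding or noise, one of $k$ strands is found after $k$ reads on average. They constructed codes that do better, and proved a lower bound for all codes which decreases to about $k/2$ as the rate vanishes.

Later constructions reach about $0.7869k$ [5], and a nearly matching lower bound is known for symmetric linear ensembles of bounded column weight [6]. Much less is known about arbitrary codes. Random access over the noisy channel, where each strand must be read several times, was posed as an open problem in [1].

This paper strengthens the lower bound of [1] for arbitrary codes and solves the noisy problem under uniform sampling. The gain from coding disappears entirely once two reads per strand are required.

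Section II describes the model. Section III states the problem, earlier work and the results. Section IV proves a general lower bound, which Sections V and VI apply to the noiseless and noisy channels.

## II. Definitions and Channel Model

We use the model of [1]. Let $\Sigma$ be a finite alphabet with at least two letters. An *$(n,k)$ code* $\mathcal C$ is any injective map from $(u_1,\dots,u_k)\in(\Sigma^\ell)^k$ to $(x_1,\dots,x_n)\in(\Sigma^\ell)^n$. Its rate is $R=k/n\le1$.

**Definition 1.** A set $J\subseteq[n]$ is a *retrieval set* of $u_i$ if $u_i$ is a function of $(x_j)_{j\in J}$ on the whole message space. Let $D(J)$ be the set of all $i$ for which this holds.

Each read selects an index $j\in[n]$ uniformly and independently. For a fixed integer $t\ge1$, the strand $x_j$ is recovered once its index has been selected $t$ times, and is unavailable before that. The channel is *noiseless* if $t=1$ and *noisy* if $t\ge2$.

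For entropy computations the message $(U_1,\dots,U_k)$ is uniform, the codeword is $(X_1,\dots,X_n)$, and the base is $|\Sigma|^\ell$. Thus
$$H(U_I)=|I|,\qquad H(X_j)\le1,\qquad H(U_{D(J)}\mid X_J)=0 .$$
When index sets are random, an entropy means the corresponding deterministic set function evaluated at those sets. We write $y^+=\max\{y,0\}$.

## III. The Singleton Coverage Depth Problem

### A. Problem Definition

Let $\tau_i$ be the number of reads until the recovered strands form a retrieval set of $u_i$, and put
$$T_{\rm avg}^{\mathcal C}(t)=\frac1k\sum_{i=1}^k\mathbb E[\tau_i],\qquad T_{\max}^{\mathcal C}(t)=\max_i\mathbb E[\tau_i].$$

**Problem 1.** Given $k$ and $t$, how small can these quantities be?

Every lower bound on $T_{\rm avg}^{\mathcal C}(t)$ also holds for $T_{\max}^{\mathcal C}(t)$.

### B. Related Work

For $t=1$ and every code, [1] proves the lower bounds $(k+1)/2$ and $\frac nk\sum_{i=0}^{k-1}\frac{k-i}{n-i}$. At fixed rate the second is asymptotic to $b(R)k$, where
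$$b(R)=\frac1R+\frac{1-R}{R^2}\ln(1-R)$$
increases from $1/2$ to $1$. Wang and Yaakobi [4] sharpened this bound for linear codes. Their bound is exact for $n=k+1$, where ours is slightly weaker.

Gruica et al. [2] gave general formulas for $\mathbb E[\tau_i]$ and studied repeated systematic strands. Boruchovsky et al. [3] achieved the asymptotic constant $\pi^2/12$. Hofmeister, Bitar and Yaakobi [5] achieved about $0.7869$ with fountain codes, and proved a lower bound of $\pi/4$ for fully symmetric binary codes under peeling decoding. Bar-Lev, Elishco and Gabrys [6] extended that bound to optimal decoding of symmetric linear ensembles with bounded column weights. For those ensembles their constant is larger than ours.

For $t\ge2$, recovery of the whole message is studied in [1], [8]. Noisy random access is also the subject of the conference paper [9]. Its text was not available to us, so we make no comparison with it.

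### C. Main Contributions

The following statements hold for every $(n,k)$ code under uniform sampling.

1. $T_{\rm avg}^{\mathcal C}(1)\ge k-(n-k)^2/(2k)$ (Theorem 2).
2. $T_{\rm avg}^{\mathcal C}(1)\ge0.7014k$ (Theorem 3).
3. $T_{\rm avg}^{\mathcal C}(t)\ge tk$ for all $t\ge2$, with strict inequality if $n>k$ (Theorem 4). This solves Problem 1 for every $k$ and every $t\ge2$.

The main tool is Theorem 1. Its standard ingredients are Poisson embedding [12], a conditional form of Han's inequality [10], the derivative formula behind the erasure area theorem [11], and a verification argument as in optimal control. The new step is Lemma 1, which divides the entropy of each encoded strand among the information strands in the order in which it becomes sufficient for them.

## IV. A General Lower Bound

### A. Preliminary Results

Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. We regard $V_j$ as the arrival time of strand $j$, and define
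$$J(p)=\{j:V_j\le p\},\qquad Q_i=\min\{p:i\in D(J(p))\},\qquad \langle f\rangle=\frac1k\sum_{i=1}^k\mathbb E f(Q_i).$$
Let $\Gamma_t$ be a sum of $t$ independent exponential variables of mean one, and let $g_t$ be its quantile function. In particular $g_1(p)=-\ln(1-p)$.

**Claim 1.** $T_{\rm avg}^{\mathcal C}(t)=n\langle g_t\rangle$.

*Proof.* Let the reads occur at the points of a Poisson process of rate $n$. The recovery times of the encoded strands are then independent copies of $\Gamma_t$, which we may write as $g_t(V_j)$. Hence $u_i$ is retrieved at time $g_t(Q_i)$. This time is a sum of $\tau_i$ gaps of mean $1/n$, and the gaps are independent of $\tau_i$. ∎

The next claim is the counting argument of [1] in this notation.

**Claim 2.** If $f\ge0$ is nondecreasing, then $\langle f\rangle\ge\frac1R\int_0^Rf(p)\,dp$.

*Proof.* Since $|D(J)|\le H(X_J)\le|J|$, we have $\frac1k\sum_iP[Q_i\le p]\le p/R$. So $Q_i$, for a uniformly random $i$, stochastically dominates the uniform law on $[0,R]$. ∎

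### B. An Entropy Inequality

Put $J_j(p)=J(p)\setminus\{j\}$ and $E_j(p)=D(J_j(p)\cup\{j\})$. Define
$$a_{ij}=\min\{p\ge0:i\in E_j(p)\},\qquad b_{ij}=\min\big(\{p:i\in D(J_j(p))\}\cup\{1\}\big).$$
These are the retrieval times of $u_i$ when strand $j$ is given in advance and when it is withheld. They satisfy $a_{ij}\le b_{ij}$. Almost surely $Q_i$ equals exactly one of the $V_j$, and for $p<1$,
$$Q_i=V_j\iff a_{ij}<V_j<b_{ij},\tag{1}$$
$$a_{ij}\le p<Q_i\iff a_{ij}\le p<b_{ij}\ \text{ and }\ V_j>p.\tag{2}$$

For each $j$, order $[k]$ by increasing $a_{ij}$, breaking ties by index. Let $B_{ij}$ be the set of predecessors of $i$ in this order, and put
$$m_{ij}=H\big(U_i\mid X_{J_j(a_{ij})},U_{B_{ij}}\big)\in[0,1].$$
None of $a_{ij},b_{ij},m_{ij}$ depends on $V_j$.

**Lemma 1.** Let $\Omega:[0,1]\to[0,\infty)$ be continuous and nonincreasing, and suppose that $L(p):=1-p\,\Omega(p)\ge0$. Then
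$$n\ge\sum_{i,j}\mathbb E\Big[m_{ij}L(a_{ij})+(1-m_{ij})\int_{a_{ij}}^{b_{ij}}\Omega(p)\,dp\Big].$$

*Proof.* Define
$$\rho_j(p)=H\big(X_j\mid X_{J_j(p)},U_{E_j(p)}\big),$$
with $\rho_j(0^-)=1$ and $E_j(0^-)=\emptyset$. This is a nonincreasing step function, so its drops $\Delta_j(z)=\rho_j(z^-)-\rho_j(z)$ sum to at most $1$.

The variables $U_{E_j(z)}$ are determined by $X_j$ and $X_{J_j(z)}$. The chain rule therefore gives
$$\rho_j(z^-)\ge H\big(X_j\mid X_{J_j(z)},U_{E_j(z^-)}\big)=\sum_{i:\,a_{ij}=z}m_{ij}+\rho_j(z).\tag{3}$$
In the same way, for $u<1$,
$$H(X_j\mid X_{J_j(u)})=\rho_j(u)+H(U_{E_j(u)}\mid X_{J_j(u)})\le\rho_j(u)+\sum_im_{ij}\mathbf 1\{a_{ij}\le u<b_{ij}\}.\tag{4}$$
For the inequality, expand along the chosen order, in which $E_j(u)$ is an initial segment. The term of $i$ is at most $m_{ij}$, and it vanishes when $u\ge b_{ij}$.

Next, for every set $J$,
$$H(X_J)=|D(J)|+H(X_J\mid U_{D(J)})\ge|D(J)|+\sum_{j\in J}H(X_j\mid X_{J\setminus\{j\}},U_{D(J)}).$$
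For $J=J(p)$ the term of $j$ is $\rho_j(p)$, which is independent of $V_j$. Hence
$$\mathbb EH(X_{J(p)})\ge\sum_iP[Q_i\le p]+p\sum_j\mathbb E\rho_j(p).\tag{5}$$
The left side is multilinear in the $n$ inclusion probabilities. Differentiating it gives
$$\mathbb EH(X_{J(p)})=\sum_j\int_0^p\mathbb EH(X_j\mid X_{J_j(u)})\,du.\tag{6}$$
Since $\int_0^p(\rho_j(u)-\rho_j(p))\,du=\sum_{z\le p}z\Delta_j(z)$, relations (4)–(6) yield
$$\sum_iP[Q_i\le p]\le\sum_j\mathbb E\Big[\sum_{z\le p}z\Delta_j(z)+\sum_im_{ij}\int_0^p\mathbf 1\{a_{ij}\le u<b_{ij}\}\,du\Big].$$

Integrate in $p$ against the nonnegative measure that gives $[u,1]$ mass $\Omega(u)$. The result is
$$\sum_i\mathbb E\,\Omega(Q_i)\le\sum_j\mathbb E\Big[\sum_z(1-L(z))\Delta_j(z)+\sum_im_{ij}\int_{a_{ij}}^{b_{ij}}\Omega\Big].$$
By (3) and $L\ge0$, the sum over $z$ is at most $1-\sum_im_{ij}L(a_{ij})$. By (1), $\mathbb E\,\Omega(Q_i)=\sum_j\mathbb E\int_{a_{ij}}^{b_{ij}}\Omega$. Rearranging proves the lemma. ∎

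### C. Potentials

We now eliminate the quantities that depend on the code.

**Definition 2.** Let $g$ be nondecreasing and locally absolutely continuous on $[0,1)$, with $g(0)=0$. A *potential for $g$* consists of a function $\Omega$ as in Lemma 1 and functions $W_0,W_1,\dots$ on $[0,1)$. Each $W_d$ is locally absolutely continuous apart from finitely many upward jumps in $(0,1)$. For all $d\ge0$ we require:

- **(P1)** $0\le W_d\le\Omega$;
- **(P2)** $(1-p)(W_d-W_{d+1})+p\,\Omega\le1$;
- **(P3)** $W_d'-\dfrac{d\,W_d}{1-p}+g'\ge0$ almost everywhere.

Since $g'\ge0$, taking positive parts preserves (P3).

**Theorem 1.** For every $(n,k)$ code and every potential for $g$,
$$\frac1R+\langle g\rangle\ge W_0(0).$$

*Proof.* Fix $i$ and omit it from the notation. By Lemma 1, it suffices to prove
$$W_0(0)\le\mathbb Eg(Q)+\sum_j\mathbb E\Big[m_jL(a_j)+(1-m_j)\int_{a_j}^{b_j}\Omega\Big].\tag{7}$$

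Let $Z_1,\dots,Z_n$ be further independent uniform variables on $(0,1)$. Put
$$\xi_j=\mathbf 1\{Z_j\le m_j\},\qquad N(p)=\sum_j\xi_j\mathbf 1\{a_j<p\}.$$
If $a_j<p$, then $a_j$, the predecessor set $B_j$ and $m_j$ are determined by $(J(u))_{u<p}$. Thus $N(p)$ depends only on this history and on the variables $Z_1,\dots,Z_n$. Let $N_j(p)$ be its value when the arrival of $j$ is deleted from the history. Then $N_j$ does not depend on $V_j$, and $N(p)=N_j(p)$ whenever $V_j\ge p$.

Follow $W_{N(p)}(p)$ from $p=0$ to $p=Q$. By (P2), a unit increase of $N$ at time $a$ lowers it by at most $L(a)/(1-a)$. Applying (P3) between these times gives
$$W_0(0)+\int_0^Q\frac{N(p)W_{N(p)}(p)}{1-p}\,dp\le W_{N(Q)}(Q)+g(Q)+\sum_j\xi_j\mathbf 1\{a_j<Q\}\frac{L(a_j)}{1-a_j}.\tag{8}$$
By (2), $a_j<Q$ implies $V_j>a_j$, which has probability $1-a_j$ given all other variables. So the last sum has expectation at most $\sum_j\mathbb E[m_jL(a_j)]$.

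Split $W_{N(Q)}(Q)$ according to the index $j$ with $Q=V_j$ and the value of $\xi_j$. Integrating over $V_j$, first with (1) and then with (2), gives
$$\mathbb E\big[\xi_j\mathbf 1\{Q=V_j\}W_{N(Q)}(Q)\big]=\mathbb E\Big[\xi_j\int_{a_j}^{b_j}W_{N_j(p)}(p)\,dp\Big]=\mathbb E\int_0^Q\xi_j\mathbf 1\{a_j<p\}\frac{W_{N(p)}(p)}{1-p}\,dp.$$
These terms are finite by (P1), and their sum over $j$ cancels the expectation of the integral in (8). For the remaining terms, (P1) and (1) give
$$\mathbb E\big[(1-\xi_j)\mathbf 1\{Q=V_j\}W_{N(Q)}(Q)\big]\le\mathbb E\Big[(1-m_j)\int_{a_j}^{b_j}\Omega\Big].$$
This proves (7). ∎

## V. The Noiseless Channel

From now on $q=1-p$. In this section $x=g_1(p)=-\ln q$, so $T^{\mathcal C}_{\rm avg}(1)=n\langle x\rangle$.

**Theorem 2.** Every $(n,k)$ code satisfies
$$T_{\rm avg}^{\mathcal C}(1)\ge k-\frac{(n-k)^2}{2k}.$$

*Proof.* Let $\varepsilon=1-R$ and $h=(1+R^2)/2=1-\varepsilon+\varepsilon^2/2$. Define
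$$w_0=(1+R-x)^+,\qquad w_1=\Big(1-\frac{\varepsilon^2}{2q}\Big)^+,\qquad w_d=\frac1d\quad(d\ge2),$$
and let $\omega=\max\{w_0,w_1,\frac12\}$. We claim that $W_d=w_d/h$ and $\Omega=\omega/h$ form a potential for $x/h$.

The function $\omega$ is continuous and nonincreasing, (P1) is clear, and (P3) holds with equality before positive parts are taken. It remains to show that
$$S_d:=q(w_d-w_{d+1})+p\,\omega\le h .$$
The case $d=2$ also gives $p\Omega\le1$.

*Case $\omega=1/2$.* Here $S_d\le\omega\le h$.

*Case $\omega=w_1$.* We use $q/2+\varepsilon^2/(2q)\ge\varepsilon$. It gives $S_1=w_1-q/2\le1-\varepsilon$. For $d\ne1$,
$$S_d\le\frac q6+pw_1=1+\frac{\varepsilon^2}2-\frac{5q}6-\frac{\varepsilon^2}{2q}\le h.$$

*Case $\omega=w_0$.* Since $x+q\ge1$, we have $S_0=w_0-qw_1\le R+\varepsilon^2/2=h$.

Suppose $d\ge2$, or $d=1$ and $w_1=0$. From $x\ge p+p^2/2$ and $pR\le(p^2+R^2)/2$,
$$S_d\le\frac q6+pw_0\le h+\frac q6-\frac{q^2}2-\frac{p^3}2\le h.$$
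The last step is clear for $q\ge1/3$, and otherwise $p^3/2>4/27>q/6$.

Finally, if $w_1>0$, minimizing over $R$ and expanding $x$ gives
$$h-S_1=R^2-(1+p)R+\frac q2+px\ge\psi(p):=\frac14-p+\frac{3p^2}4+\frac{p^3}2+\frac{p^4}3.$$
The function $\psi$ is convex on $[0,1]$, with $\psi(0.42)>0.009$ and $|\psi'(0.42)|<0.007$. Hence $\psi>0$ there.

Theorem 1 now gives $\langle x\rangle\ge1+R-h/R$. Multiplying by $n$ completes the proof. ∎

The bound that does not depend on the rate uses the following claim, which is proved in the Appendix.

**Claim 3.** There are a continuous nonincreasing function $\omega\ge0$ on $[0,\infty)$, with $s\omega(s)\le1$, and a function $w(s,z)$ on $[0,\infty)^2$ with $w(0,0)=1.675$, such that:

- **(a)** $0\le w(s,z)\le\omega(s)$;
- **(b)** $w(s,z)-w(s,z')\le(1-s\omega(s))(z'-z)$ for $z'\ge z$;
- **(c)** for each $z$, the function $w(\cdot,z)$ is Lipschitz apart from finitely many upward jumps at positive $s$, and $\partial_sw-zw+1\ge0$ almost everywhere.

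**Theorem 3.** Every $(n,k)$ code satisfies
$$T_{\rm avg}^{\mathcal C}(1)\ge\frac{1.675^2}{4}\,k>0.7014k.$$

*Proof.* For $\lambda>0$ put $s=\lambda x$, $W_d(p)=\lambda w(s,d/\lambda)$ and $\Omega(p)=\lambda\omega(s)$, with $\Omega(1)=0$. Since $p\le x$, we have $p\Omega\le s\omega(s)\le1$. Properties (a), (b), (c) then give (P1), (P2), (P3) for $g=\lambda^2x$. Theorem 1 yields
$$\frac1R+\lambda^2\langle x\rangle\ge1.675\lambda .$$
Choose $\lambda=2/(1.675R)$ and multiply the resulting bound on $\langle x\rangle$ by $n$. ∎

**Remark 1.** Together these theorems improve on $b(R)$ for every $0<R<1$. For $R\le0.7$ we have $b(R)\le b(0.7)<0.692$. For $R\ge0.7$, put $r=1/R-1$, so that $r<R$. Then
$$1-b(R)=r\Big(\frac{-\ln(1-R)}R-1\Big)\ge\frac{rR}2>\frac{r^2}2.$$

**Remark 2.** Theorem 3 also holds for every sampling distribution with positive entries. A rational distribution is simulated by repeating strands, and $\mathbb E[\tau_i]$ is continuous in the distribution.

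## VI. The Noisy Channel

**Theorem 4.** Let $t\ge2$. Under uniform sampling every $(n,k)$ code satisfies
$$T_{\max}^{\mathcal C}(t)\ge T_{\rm avg}^{\mathcal C}(t)\ge tk,$$
and the last inequality is strict if $n>k$. For uncoded storage both quantities equal $tk$.

In this section $G=\Gamma_t/t$, and $g=g_t/t$ is its quantile function. By Claim 1 we must prove $\langle g\rangle\ge R$. We treat high, low and intermediate rates separately, using two facts about $G$.

First, $G$ has an increasing hazard rate, because the hazard rate of $\Gamma_t$ is $\frac{y^{t-1}}{(t-1)!}\big/\sum_{j<t}\frac{y^j}{j!}$. Equivalently, $\theta(p):=(1-p)g'(p)$ is nonincreasing.

Second, let $\widetilde G$ be an independent copy of $G$. For convex $\phi$, both $\mathbb E\phi(G)$ and $\mathbb E\phi(G-\widetilde G)$ are nonincreasing in $t$. This follows from Jensen's inequality, since a mean of $t+1$ variables is the average of its leave-one-out means.

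### A. High Rates

**Lemma 2.** For $t\ge2$, every code satisfies $\langle g\rangle\ge(5-2/R)/3$.

*Proof.* For $d\ge1$ let
$$M_d(p)=\int_p^1\Big(\frac{1-u}{q}\Big)^dg'(u)\,du=\int_0^1v^{d-1}\theta(1-qv)\,dv.$$
The first form gives $M_d'=d\,M_d/q-g'$ and $M_1(p)=\mathbb E[G-g(p)\mid G>g(p)]$. The second shows that $M_1$ is nonincreasing and that
$$0\le M_d-M_{d+1}\le\gamma_t:=M_1(0)-M_2(0)=\tfrac12\mathbb E|G-\widetilde G|.$$
Direct integration gives $\gamma_2=3/8$ and $\gamma_3=5/16$. Hence $\gamma_t\le5/16$ for all $t\ge3$.

We show that
$$W_0=\big(\tfrac52-\tfrac32g\big)^+,\qquad W_d=\tfrac32M_d\quad(d\ge1),\qquad\Omega=\max\{W_0,W_1\}$$
form a potential for $\frac32g$, with $\Omega(1)$ defined by continuity. The lemma then follows from Theorem 1. Only (P2) needs checking, and its case $d=1$ also gives $p\Omega\le1$.

Let $g(p_1)=1$ and $\eta=e^{-t}t^t/t!$. Then $\mathbb E(G-1)^+=\eta$ and
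$$P[G>1]=\sum_{j<t}\frac{e^{-t}t^j}{j!}\ge\eta\Big(1+\frac{t-1}t\Big)\ge\frac32\eta .$$
Thus $M_1(p_1)\le2/3$. For $p\ge p_1$ this gives $\Omega\le1$, and (P2) follows from (P1).

Now let $p\le p_1$ and $s=g(p)\le1$. The quantity $s+M_1(p)=\mathbb E[G\mid G>s]$ is nondecreasing in $s$, so it is at most $5/3$. Therefore $\Omega=W_0$. For $d=0$ the left side of (P2) is
$$W_0-qW_1=\tfrac52-\tfrac32\mathbb E\max\{G,s\}\le1.$$
For $d\ge1$ it is at most $\frac32q\gamma_t+p\big(1+\frac32(1-s)\big)$. It therefore suffices to prove
$$\gamma_t+(1-s)\frac pq\le\frac23.\tag{9}$$

Suppose $t\ge3$. The function $\Lambda(s)=-\ln P[G>s]$ is convex and vanishes at $0$. Jensen's inequality gives $\Lambda(1)\le\mathbb E\Lambda(G)=1$, so $\Lambda(s)\le s$ on $[0,1]$. Hence
$$(1-s)\frac pq\le(1-s)(e^s-1)\le s-\frac{s^2}2-\frac{s^3}3<0.35<\frac23-\frac5{16}.$$
Here the cubic is largest at $s=(\sqrt5-1)/2$.

Suppose $t=2$, and put $y=2s\le2$. On $[0,2]$ we have $e^y-1-y\le y^2/2+y^3/3$, since $(e^y-1-y-y^2/2)/y^3$ is increasing and is below $1/3$ at $y=2$. Thus
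$$\frac pq=\frac{e^y-1-y}{1+y}\le\frac{y^2}3+\frac{y^2}{6(1+y)}\le\frac{y^2}3+\frac y9 .$$
Consequently $(1-s)p/q\le\frac{16}{81}+\frac1{18}<\frac23-\frac38$. This proves (9). ∎

### B. Low Rates

Let $K_t(R)=\int_0^Rg(p)\,dp$. If $R=P[\Gamma_t\le y]$, then $K_t(R)=P[\Gamma_{t+1}\le y]$.

**Lemma 3.** If $t\ge3$ and $R\le2/3$, or if $t=2$ and $R\le2/5$, then $\langle g\rangle>R$.

*Proof.* By Claim 2 it suffices to show that $\varphi(R):=K_t(R)-R^2>0$. The identity
$$K_t(R)=\max_s\{sR-\mathbb E(s-G)^+\}$$
shows that $K_t(R)$ is nondecreasing in $t$. We may therefore assume $t\in\{2,3\}$.

The density of $G$ is strictly unimodal and vanishes at $0$. So $\varphi''=g'-2$ has at most two zeros in $(0,1)$ and is positive near $0$. Also $\varphi(0)=\varphi'(0)=\varphi(1)=0$.

Suppose that $\varphi(R)\le0<\varphi(R_1)$ for some $0<R<R_1$. Then $\varphi$ has two interior local maxima with a local minimum between them. Together with $\varphi'(0)=0$, Rolle's theorem gives three zeros of $\varphi''$, a contradiction. Thus $\varphi(R_1)>0$ implies $\varphi>0$ on $(0,R_1]$.

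For $t=3$ take $y=3.5$. Then $R_1=0.6791\ldots$ and $K_3(R_1)>0.463>R_1^2$. For $t=2$ take $y=\ln4$. Then $R_1=0.4034\ldots$ and $K_2(R_1)>0.163>R_1^2$. ∎

### C. Intermediate Rates

**Lemma 4.** If $t=2$ and $2/5\le R\le2/3$, then $\langle g\rangle>R$.

*Proof.* We first check that the following is a potential for the function $6p$:
$$W_0=(3.82-6p)^+,\qquad W_1=\Big(3q-\frac{0.18}q\Big)^+,\qquad W_d=\frac{6q}{d+1}\quad(d\ge2),$$
with $\Omega=\max\{3.82-6p,\,3q\}$. Condition (P1) is clear, and (P3) holds with equality before positive parts are taken.

For $d=0$ the left side of (P2) is at most
$$\Omega-3q^2+0.18=\max\{1-3p^2,\ 3pq+0.18\}\le1.$$
For $d\ge1$ it is at most $\max\{q^2-0.18,\,q^2/2\}+p\Omega$. This is the largest of
$$0.82+1.82p-5p^2,\quad0.82+p-2p^2,\quad0.5+2.82p-5.5p^2,\quad0.5+2p-2.5p^2,$$
each of which is always below $1$. In particular $p\Omega\le1$. Theorem 1 gives $\langle p\rangle\ge(3.82-1/R)/6$.

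The density $4se^{-2s}$ of $G$ is at most $2/e$, so $g(p)-ep/2$ is nonnegative and nondecreasing. Applying Claim 2 to this function, we obtain
$$R\langle g\rangle\ge\frac e{12}(3.82R-1)+\Big(K_2(R)-\frac{eR^2}4\Big).$$
The first term is at least $0.865R-0.227$. The second is convex in $R$. Its tangent at $R_0=1-3e^{-2}$, where $g(R_0)=1$ and $K_2(R_0)=1-5e^{-2}$, bounds it below by $0.192R-0.031$. Hence
$$R\langle g\rangle\ge1.057R-0.258.$$
This line exceeds $R^2$ at $R=2/5$ and at $R=2/3$, and therefore between them. ∎

*Proof of Theorem 4.* For $R\le2/3$, Lemmas 3 and 4 give $\langle g\rangle>R$. For $R>2/3$, Lemma 2 gives
$$\langle g\rangle-R\ge\frac{(1-R)(3R-2)}{3R}\ge0,$$
and the middle expression is positive unless $R=1$. Now use $T^{\mathcal C}_{\rm avg}(t)=nt\langle g\rangle$. Without coding, $\tau_i$ is a sum of $t$ geometric variables of mean $k$. ∎

**Remark 3.** Uniform sampling cannot be dropped from Theorem 4. To see this we use reweighted systematic MDS codes, which were studied for $t=1$ in [2], [7].

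Let $c=P[\Gamma_t\le t]$, $y=t^2/c$ and $S=P[\Gamma_t>y]$. Over a large alphabet, take a systematic MDS code with $\lfloor kS/c\rfloor$ parity strands. Read each systematic strand at Poisson rate $1$ and each parity strand at rate $t/y$. As $k\to\infty$, the time at which $k$ strands have been recovered tends to $y$ in probability. Therefore
$$\frac{\mathbb E[\tau_i]}k\to\Big(1+\frac St\Big)\mathbb E\min\{\Gamma_t,y\}\le\Big(1+\frac St\Big)(t-S)<t.$$
The first inequality holds because the hazard rate of $\Gamma_t$ is at most $1$.

## VII. Conclusion

Under uniform sampling, uncoded storage is optimal for random access whenever each strand needs a fixed number $t\ge2$ of reads. For $t=1$ we raised the lower bound for arbitrary codes but did not determine the optimum. Two questions remain open.

1. For $t=1$, find the optimal asymptotic constant over all codes. It lies between $0.7014$ and the value of about $0.7869$ achieved in [5].
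2. For $t\ge2$, find the optimum when the sampling distribution may also be chosen.

## Appendix: Proof of Claim 3

For $s\ge2.8$ put $\omega=w=0$. For $s<2.8$ put
$$w=(\min\{A,B\})^+,\qquad A=\omega(s)-z\kappa(s),\qquad B=\alpha(s)-z\beta(s).$$
The four functions of $s$ are defined below on three intervals. They satisfy $0\le\kappa\le1-s\omega$ and $0<\beta\le1-s\omega$, which gives $s\omega\le1$, (a) and (b).

It suffices to verify the inequality in (c) for whichever of $A,B$ is smaller. Since
$$\partial_sB-zB+1=\beta z^2-(\alpha+\beta')z+1+\alpha',$$
it holds for $B$ whenever
$$4\beta(1+\alpha')-(\alpha+\beta')^2\ge0.\tag{10}$$
On an interval where $\kappa=0$, the condition $A\le B$ means $z\le(\alpha-\omega)/\beta$. There the inequality holds for $A$ whenever
$$\beta(1+\omega')-\omega(\alpha-\omega)\ge0.\tag{11}$$

**The interval $0\le s<0.775$.** Put
$$\omega=1.675-s,\qquad\beta=1-s\omega,\qquad\kappa=\beta-\frac{s^2}2,\qquad\alpha=\omega+0.11s^3+0.28s^5.$$
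Then $w(0,0)=1.675$. The function $\kappa$ decreases to a positive value at $0.775$, and $\partial_sA-zA+1=\kappa z^2\ge0$. The left side of (10), divided by $s^2$, equals
$$\beta(1.32+5.6s^2)-(1+0.11s^2+0.28s^4)^2.$$
On this interval it is at least
$$0.32-2.211s+6.7s^2-9.38s^3+4.9s^4\ \ge\ 4.9(s^2-0.957s+0.2)^2+(0.25s^2-0.336s+0.124).$$
The last quadratic has negative discriminant, so (10) holds.

**The interval $0.775\le s<1.4$.** With $u=s-0.775\in[0,0.625)$, put
$$\omega=0.9-0.6u+0.15u^2,\qquad\alpha=1.03-0.7u+0.4u^2,\qquad\kappa=0,$$
$$\beta=1-s\omega=0.3025-0.435u+0.48375u^2-0.15u^3>0.$$
The left side of (10) equals
$$u(u-0.4)^2(1-0.4825u)+0.00875u^3+(0.05364375u^2-0.032325u+0.008975).$$
The left side of (11) equals
$$0.004+0.08475u-0.2415u^2+0.250125u^3-0.0825u^4\ \ge\ u(0.198u^2-0.2415u+0.08475).$$
The final quadratic in each display has negative discriminant. So (10) and (11) hold.

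**The interval $1.4\le s<2.8$.** Put
$$\omega=0.58359375\,(2-s/1.4),\qquad\alpha=0.434+0.54\,\omega,\qquad\beta=0.182,\qquad\kappa=0.$$
Here $s\omega\le1.4\cdot0.58359375<0.818=1-\beta$. We have $\alpha<0.75$ and $1+\alpha'>0.774$, so (10) follows from $0.728\cdot0.774>0.75^2$. For (11),
$$\omega(\alpha-\omega)=\omega(0.434-0.46\,\omega)\le\frac{0.434^2}{1.84}<0.103<0.182\cdot0.58<\beta(1+\omega').$$

**The junctions.** The function $\omega$ is continuous and nonincreasing. At $s=0.775$, $\kappa$ drops to $0$, $\beta$ is continuous, and $\alpha$ rises from $1.0294\ldots$ to $1.03$. At $s=1.4$, $\beta$ drops from $0.1829\ldots$ to $0.182$, and $\alpha$ rises from $0.74875$ to $0.7491\ldots$. At $s=2.8$, $w$ is continuous by (a). All jumps of $w(\cdot,z)$ are therefore upward. ∎

## References

[1] D. Bar-Lev, O. Sabary, R. Gabrys and E. Yaakobi, "Cover your bases: How to minimize the sequencing coverage in DNA storage systems," arXiv:2305.05656.

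[2] A. Gruica, D. Bar-Lev, A. Ravagnani and E. Yaakobi, "A combinatorial perspective on random access efficiency for DNA storage," arXiv:2401.15722.

[3] A. Boruchovsky, O. Elishco, R. Gabrys, A. Gruica, I. Tamo and E. Yaakobi, "Making it to first: The random access problem in DNA storage," arXiv:2501.12274.

[4] C. Wang and E. Yaakobi, "Random access in DNA storage: Algorithms, constructions, and bounds," arXiv:2601.07053.

[5] C. Hofmeister, R. Bitar and E. Yaakobi, "Random access expectation in DNA data storage: Asymptotic analysis through fountain codes," arXiv:2605.10919.

[6] D. Bar-Lev, O. Elishco and R. Gabrys, "A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding," arXiv:2610.38446.

[7] J. Cao and H. M. Kiah, "Analytic combinatorial method for coded coupon collection," arXiv:2611.41171.

[8] E. Dupraz, B. Zhang, O. Boulle and D. Lavenier, "Optimizing the coverage depth in coding schemes for DNA data storage," arXiv:2611.38816.

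[9] "Coverage depth analysis: Random access for DNA storage over noisy channels," conference paper by E. Yaakobi and coauthors, as cited in [6].

[10] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[11] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Transactions on Information Theory*, vol. 50, 2004.

[12] L. Holst, "On birthday, collectors', occupancy and other classical urn problems," *International Statistical Review*, vol. 54, 1986.
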